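\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ep}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\marg}{marg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Size-Independent Sample Complexity without Products of Norms}
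\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study neural networks of unrestricted depth and width, in which each parameter matrix has squared Frobenius norm at most $r$ and the activations are arbitrary $1$-Lipschitz element-wise functions. Suppose that inputs of norm at most $B$ are classified with margin $\gamma$ at every layer. For every $r\ge4$, we show that the sample complexity is $(B/\gamma)^{\alpha(r)+o(1)}$, with matching upper and lower bounds. The exponent $\alpha(r)$ is explicit, and equals $r$ when $r$ is an integer. The bound contains no product or sum over layers. The same technique characterizes the constraints on singular values under which spectrally normalized networks have size-independent sample complexity. It also shows that a bounded product of Schatten $p$-norms suffices for every finite $p$, with optimal rate $m^{-1/\max\{2,p\}}$ in the sample size $m$, up to logarithmic factors.
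\end{abstract}

\section{Introduction}

A unit-norm linear classifier, which separates data of norm at most $B$ with margin $\gamma$, can be learned from $\mathcal{O}((B/\gamma)^2)$ examples in any dimension. Much of the statistical theory of neural networks is a search for the analogous statement: a guarantee that depends on the magnitude of the weights, but on neither the width nor the depth.

Consider a network with parameter matrices $W_1,\ldots,W_d$. Improving on \citet{nts}, \citet{grs} bounded its generalization error from $m$ examples by
\begin{equation}\label{eq:grs}
\tO\left(B\Big(\prod_{j=1}^d\norm{W_j}_F\Big)\cdot\min\left\{\frac{1}{m^{1/4}},\sqrt{\frac dm}\right\}\right),
\end{equation}
and \citet{sellke} refined the second term of the minimum. This is size-independent provided that the product of the Frobenius norms is bounded. As \citet{grs} point out, the assumption is severe, since layers of Frobenius norm $2$ already produce a factor of $2^d$. They leave open whether it can be weakened.

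Other bounds soften the product, at the cost of a sum over layers. \citet{bft} require only a product of spectral norms. In this direction, \citet{shamir} recently obtained a width-independent sample complexity of
\begin{equation}\label{eq:shamir}
\tO\left(\left(\frac{B\prod_j\norm{W_j}}{\ep}\right)^4\sum_j\frac{\norm{W_j}_F^2\norm{W_{j+1}}_F^2}{\norm{W_j}^2\norm{W_{j+1}}^2}\right)
\end{equation}
for error $\ep$. Each summand is at least $1$, so the bound grows at least linearly with $d$. \citet{weima} eliminate the product by measuring the margin in the hidden layers, but their bound sums width-dependent terms over all layers. The bounds of \citet{jcw} and \citet{ledent}, which exploit Lipschitz constants and low rank, also grow with the depth. Finally, one can treat everything after the first matrix as a single Lipschitz function. This does remove the size, but the sample complexity of the resulting class is exponential in $1/\ep^2$ \citep{magen}.

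What, then, is the sample complexity when each layer is bounded and the number of layers is not? An easy case suggests an answer. If some layer has rank $k$, then the rest of the network sees a $k$-dimensional set, and a classifier with margin $\gamma$ on such a set has about $\gamma^{-k}$ degrees of freedom. A bound $\norm{W_j}_F^2\le r$ does not limit the rank. However, we will see that after logarithmically many such layers, the data occupies a set of dimension at most $r$ at resolution $\gamma$, regardless of the activations. This leads to the following results:

\begin{itemize}
\item In Sec.~\ref{sec:dim}, we bound the covering numbers of a hidden representation in terms of the singular values of the preceding layers. The bound requires no smoothness, and loses no constant factor from one layer to the next.

\item In Sec.~\ref{sec:size}, we prove our main upper bound. Suppose that $\norm{W_j}_F^2\le r$ for all $j$, where $r\ge4$, and that the data is classified with margin $\gamma$ at every layer. Then
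\begin{equation}\label{eq:main}
\tO\left((B/\gamma)^{\alpha(r)}\right)
\end{equation}
examples suffice, for all depths and widths simultaneously. Here $\alpha=\alpha(r)$ is the solution of $r=\alpha\,\theta^{-\theta/\alpha}$, where $\theta$ is the fractional part of $\alpha$. In particular, $\alpha(r)=r$ for integer $r$. For layers of Frobenius norm $2$, the sample complexity is $\tO((B/\gamma)^4)$.

\item In Sec.~\ref{sec:lower}, we show that the exponent in Eq.~(\ref{eq:main}) is exact for every real $r\ge4$. For ReLU networks alone, the exponent is at least $\lceil r\rceil-1$.

\item We also treat the traditional setting, where the product of spectral norms is bounded. Size independence holds if and only if the permitted singular values tend to zero. We determine the exponent exactly when the top singular value has multiplicity at most two, and to within an additive $1$ in general. For example, bounded stable ranks and a gap between the first and third singular values give the rate $\tO(m^{-1/2})$ at any size. For a bounded product of Schatten $p$-norms, the optimal rate is $m^{-1/\max\{2,p\}}$ up to logarithmic factors. This includes $p>2$, which was considered too weak for size independence.
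\end{itemize}

Sec.~\ref{sec:remarks} contains further remarks, and the longer proofs appear in Sec.~\ref{sec:proofs}.

We stress that Eq.~(\ref{eq:main}) is numerically useful only for small $r$, and that the $\tO$ notation hides constants and powers of logarithms which depend on $r$. The lower bound shows that a dependence of this kind is the true price of unlimited depth.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} The singular values of a matrix $W$ are $s_1(W)\ge s_2(W)\ge\cdots$, padded with zeros. We write $\norm{W}$, $\norm{W}_F$ and $\norm{W}_p$ for the spectral, Frobenius and Schatten $p$-norms. Vector norms are Euclidean and logarithms are natural. The letter $C$ denotes a universal positive constant which may change between occurrences, and $C_r,c_r$ denote positive constants depending only on $r$.

\textbf{Neural Networks.} The domain is $\cX=\{x:\norm{x}\le B\}$, in a Euclidean space of arbitrary dimension. A network computes
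\[
z_1(x)=W_1x,\qquad z_{j+1}(x)=W_{j+1}\sigma_j(z_j(x)),\qquad f(x)=z_d(x)\in\R,
\]
where $\sigma_j$ applies a $1$-Lipschitz univariate function to each coordinate. These functions may differ between neurons and between networks, so arbitrary biases and learned activations are included. In a \emph{ReLU network}, they all have the form $t\mapsto\max\{0,t+b\}+b'$. The \emph{tail} $G_j$ is the map computed by the part of the network following $z_j$, so that $f=G_j\circ z_j$ and $G_d$ is the identity. Unless stated otherwise, our classes contain networks of all depths and widths.

We use three normalizations. First, replacing $\sigma_j(u)$ by $\sigma_j(u+z_j(0))-\sigma_j(z_j(0))$ translates each $z_j$ by a constant, and makes the activations vanish at $0$. Second, given $a_j>0$ and $A_j=a_1\cdots a_j$, replacing $W_j$ by $W_j/a_j$ and $\sigma_j(u)$ by $\sigma_j(A_ju)/A_j$ divides $z_j$ by $A_j$. The input can be rescaled in the same way. Third, we may append $1\times1$ identity layers, so that $z_j$ is defined for every $j$.

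\textbf{Margins.} The \emph{layer margin} of a network on an example $(x,y)\in\cX\times\{\pm1\}$ is
\[
\marg_f(x,y)=\min_{1\le j\le d}\dist\big(z_j(x),\{z:yG_j(z)\le0\}\big).
\]
This is the size of the smallest perturbation of a single layer which destroys the prediction. For a unit-norm linear predictor it is the usual margin. Hidden-layer margins were studied empirically by \citet{elsayed} and \citet{jiang}, and \citet{weima} analyze a variant in which all layers are perturbed at once.

Let $\cF_r$ be the class of networks with $\norm{W_j}_F^2\le r$ for all $j$. Let $D_r(B/\gamma)$ be the largest size of a subset of $\cX$, over all input dimensions, on which every labeling is realized by a network in $\cF_r$ with layer margin at least $\gamma$. By rescaling, it depends only on $r$ and $B/\gamma$. Any learner needs $\Omega(D_r(B/\gamma))$ examples to guarantee expected error below $1/4$, as is seen by labeling such a set at random.

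\textbf{Complexity Measures.} For a class $\cH$ of real-valued functions, $\cR_m(\cH)$ is the supremum over $x_1,\ldots,x_m\in\cX$ of $\E\sup_{h\in\cH}\frac1m\sum_i\xi_ih(x_i)$, where the $\xi_i$ are independent random signs. The points $x_i$ are \emph{$\ep$-shattered} if there are thresholds $t_i$ such that for every $y\in\{\pm1\}^m$, some $h\in\cH$ satisfies $y_i(h(x_i)-t_i)\ge\ep$ for all $i$. The largest such $m$ is $\fat_\ep(\cH)$.

For a scalar or vector-valued function on the sample, let $\norm{h}_m^2=\frac1m\sum_i\norm{h(x_i)}^2$. We write $\cN_m(\cH,\ep)$ for the $\ep$-covering number in this norm, maximized over samples. We use the following standard facts.

\begin{itemize}
\item[(F1)] If $m$ points are $\ep$-shattered, then $\cR_m(\cH)\ge\ep$ and $\log\cN_m(\cH,\ep/4)\ge m/8$. The latter holds because there are $e^{m/8}$ sign vectors at pairwise Hamming distance at least $m/4$.
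\item[(F2)] (Dudley's integral.) Let $K\ge1$ and $q\ge2$. If $\cH$ is bounded by $1$ and $\log\cN_m(\cH,\ep)\le K\ep^{-q}$ for $\ep\in[1/m,1]$, then $\cR_m(\cH)\le C(K/m)^{1/q}\log(em)$.
\item[(F3)] (Sudakov's inequality; \citealp[Thm.~3.18]{lt}.) The image of the unit ball under a linear map of Frobenius norm $F$ has an $\ep$-cover, contained in that image, of log-cardinality at most $CF^2/\ep^2$.
\item[(F4)] \citep[Thm.~2]{bartlett} Let $D\ge\max\{1,\fat_{\gamma/16}(\cH)\}$. With probability at least $1-\delta$ over $m$ i.i.d.\ examples, every $h\in\cH$ satisfies
\[
\Pr(\sign h(x)\ne y)\le\frac{|\{i:y_ih(x_i)<\gamma\}|}{m}+C\sqrt{\frac{D\log^2(em)+\log(1/\delta)}{m}}.
\]
\end{itemize}

\section{From Singular Values to Dimension}\label{sec:dim}

We would like to cover the set $z_J(\cX)$ by few small balls. The natural approach is to map a cover through one layer, cover each resulting ellipsoid by smaller balls, and repeat. This loses a constant factor per layer. Since we will use logarithmically many layers, such a loss changes the exponent. For smooth dynamical systems the loss is avoided by linearizing many steps at once \citep{do}, but Lipschitz activations give us no scale on which to linearize.

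Instead, we track a smoothed collision probability. For a random vector $Z$ with an independent copy $Z'$, a matrix $W$, and $\delta,t>0$, define
\[
\Col(Z,\delta)=\E\exp\left(-\frac{\norm{Z-Z'}^2}{2\delta^2}\right),\qquad V(W,t)=\prod_{i}\max\left\{1,\frac{s_i(W)}{t}\right\}.
\]
A $1$-Lipschitz map can only increase $\Col$, a fact also used in entropic versions of the Kneser--Poulsen problem \citep{aishwarya}. The effect of a linear map is controlled by the next lemma.

\begin{lemma}\label{lem:col}
For all $Z$, $W$ and $\delta,t>0$, we have $\Col(WZ,\delta)\ge\Col(Z,\delta/t)/V(W,t)$.
\end{lemma}
\begin{proof}
Let $S$ be the positive definite matrix obtained from $(W^\top W)^{1/2}$ by raising all eigenvalues below $t$ to $t$. Then $\norm{Wu}\le\norm{Su}$ and $\norm{S^{-1}u}\le\norm{u}/t$ for all $u$, and $\det(S/t)=V(W,t)$. Let $g$ be a standard Gaussian vector. By the last two properties, the density of $Sg$ is everywhere at least $1/V(W,t)$ times the density of $tg$. If $\phi$ is the characteristic function of $Z$, then $\Col(Z,\delta)=\E|\phi(g/\delta)|^2$. The integrand is nonnegative, so
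\[
\Col(WZ,\delta)\ge\Col(SZ,\delta)=\E|\phi(Sg/\delta)|^2\ge\frac{\E|\phi(tg/\delta)|^2}{V(W,t)}=\frac{\Col(Z,\delta/t)}{V(W,t)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:dim}
Given a network and any $t_1,\ldots,t_J>0$, let $T=\prod_{j\le J}t_j$ and $V=\prod_{j\le J}V(W_j,t_j)$. Then $z_J(\cX)$ can be covered by at most $6V$ balls of radius $BT\sqrt{2\log(6V)}$. This holds even if the $1$-Lipschitz activations are not element-wise.
\end{theorem}
\begin{proof}
Take $N$ inputs whose images are at pairwise distances exceeding the stated radius, and let $X$ be uniform on them. Since $\E\norm{X-X'}^2\le2B^2$, Jensen's inequality gives $\Col(X,B)\ge1/e$. Applying Lemma~\ref{lem:col} once per layer, we get
\[
\frac1{eV}\le\Col(z_J(X),BT)\le\frac1N+\frac1{6V}.
\]
Hence $N\le6V$, and a maximal separated set provides the cover.
\end{proof}

To illustrate, suppose that $\norm{W}_F^2\le r$ and take $t=e^{-1/2}$. The inequality $\log(es^2)\le s^2$ gives $V(W,t)\le e^{r/2}=t^{-r}$. Thus, after about $2\log(1/\ep)$ layers, the image of the unit ball is covered by $\tO(\ep^{-r})$ balls of radius $\ep$. This is in the spirit of the low-rank bottlenecks which arise under weight decay at large depth \citep{jacot}, but it holds for every network in $\cF_r$.

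For fractional $r$ we can do better. For $\alpha=k+\theta$, with $k\ge1$ an integer and $\theta\in[0,1)$, consider the equation
\begin{equation}\label{eq:alpha}
r=\alpha\,\theta^{-\theta/\alpha}\qquad(\text{with }0^0=1).
\end{equation}
The right-hand side is continuous and strictly increasing in $\alpha$, and equals $\alpha$ at the integers. We denote the solution by $\alpha(r)$. It satisfies $\lfloor r\rfloor\le\alpha(r)\le r$; for instance, $\alpha(4.5)\approx4.18$. Eq.~(\ref{eq:alpha}) states that the maximum of $s_1\cdots s_ks_{k+1}^\theta$, subject to $\sum_is_i^2\le r$, equals $1$. In other words, $\alpha(r)$ is the largest Lyapunov dimension \citep{ky} that the norm constraint permits.

\begin{lemma}\label{lem:alpha}
Let $r\ge4$ and $\alpha=\alpha(r)$. There are $0<t_-\le t_+<1$, depending only on $r$, such that every matrix $W$ with $\norm{W}_F^2\le r$ admits $t\in[t_-,t_+]$ with
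\[
V(W,t)\le t^{-\alpha}\qquad\text{and}\qquad(\norm{W}/t)^2\le t^{-\alpha}.
\]
\end{lemma}

The first inequality bounds the dimension of the representation. The second will bound the cost of learning the layers that produce it.

\section{From Dimension to Size Independence}\label{sec:size}

\subsection{A General Result}

Following \citet{grs}, we view a network as a shallow network composed with a Lipschitz function. In their argument that function is univariate, because some layer is almost of rank one. Here no layer need be close to low rank, and the function is defined on a set which is known only to have a small cover. Moreover, this set changes with the shallow network. The next theorem shows that the complexities of the two parts nevertheless add up.

\begin{theorem}\label{thm:general}
Let $B=1$, $p\ge2$, $\rho,N\ge1$, $\ep\in(0,1]$ and $J\in\mathbb N$. Let $\cH$ consist of all functions $g\circ z_J$, where $g$ is $1$-Lipschitz with values in $[-1,1]$, and $z_J$ is computed by $J$ layers of any width such that:
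\begin{itemize}
\item $\norm{W_j}\le1$ and $r_{j-1}r_j\le\rho$ for $j\le J$, where $r_j=\max\{1,\norm{W_j}_p^p\}$ and $r_0=1$;
\item $z_J(\cX)$ can be covered by at most $N$ balls of radius $\ep$.
\end{itemize}
Then, with $\Lambda=J+\log(em\rho/\ep)$,
\[
\log\cN_m(\cH,17\ep)\le\Lambda^{Cp}\left(N+\rho\,\ep^{-p}\right).
\]
\end{theorem}

As in \citet{shamir}, the proof samples neurons and does not record the matrix that recombines them; see also \citet{dg}. To obtain $\ep^{-2}$ for $p=2$, rather than the $\ep^{-4}$ of Eq.~(\ref{eq:shamir}), we describe each neuron at many accuracies, and supply small singular directions with coarser approximations of the previous layer. The latter step resembles nonlinear interpolation \citep{tartar}.

\subsection{Applications of Theorem~\ref{thm:general}}

In each application, Theorem~\ref{thm:dim} lets us take $J$ logarithmic in $1/\ep$, so that $\Lambda$ contributes only logarithmic factors. We begin with the main upper bound.

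\begin{theorem}\label{thm:main}
Let $r\ge4$ and $\alpha=\alpha(r)$.
\begin{itemize}
\item[(a)] For $0<\gamma\le B$, we have $D_r(B/\gamma)\le D:=C_r(B/\gamma)^\alpha\log^{C_r}(eB/\gamma)$. Moreover, for any distribution on $\cX\times\{\pm1\}$, with probability at least $1-\delta$ every $f\in\cF_r$ satisfies
\[
\Pr(\sign f(x)\ne y)\le\frac{|\{i:\marg_f(x_i,y_i)<\gamma\}|}{m}+C\sqrt{\frac{D\log^2(em)+\log(1/\delta)}{m}}.
\]
\item[(b)] Let $\cH$ consist of the networks in $\cF_r$ with $f(0)=0$ whose tails are all $L$-Lipschitz. Then
\[
\cR_m(\cH)\le C_r\,BL\,m^{-1/\alpha}\log^{C_r}(em).
\]
\end{itemize}
\end{theorem}

For layers of Frobenius norm $2$, part (b) gives $\tO(BL/m^{1/4})$. This is the first rate in Eq.~(\ref{eq:grs}), with $2^d$ replaced by an actual Lipschitz constant.

Next, we consider spectrally normalized networks. Here the exponent can be much smaller, and the stable rank enters only polynomially.

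\begin{theorem}\label{thm:gap}
Let $p\ge2$, $r\ge1$, $k\in\mathbb N$, $\lambda\in(0,1/2]$ and $q=\max\{p,k\}$. Let $\cH$ consist of the networks with $f(0)=0$ for which there are $M_j>0$ with $\prod_jM_j\le M$ and
\[
\norm{W_j}\le M_j,\qquad\norm{W_j}_p^p\le rM_j^p,\qquad s_{k+1}(W_j)\le(1-\lambda)M_j\qquad\text{for all }j.
\]
Then
\[
\cR_m(\cH)\le C_q\,BM\left(\frac{r^2}{m}\right)^{1/q}\left(\frac{\log(emr)}{\lambda}\right)^C.
\]
Also, for fixed $q,r,\lambda$ and $\ep\le BM$, we have $\fat_\ep(\cH)=\tO((BM/\ep)^q)$.
\end{theorem}

For $p=k=2$ and constant $\lambda$, the sample complexity is $\tO(r^2(BM/\ep)^2)$, whereas Eq.~(\ref{eq:shamir}) gives $\tO(dr^2(BM/\ep)^4)$. For $k=\lfloor r\rfloor$, the gap condition holds automatically with some $\lambda>0$, since $s_{k+1}(W_j)^p\le rM_j^p/(k+1)$. Hence bounded stable ranks alone imply a polynomial, size-independent sample complexity.

A variant of the same argument handles products of Schatten norms.

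\begin{corollary}\label{cor:schatten}
Let $1\le p<\infty$, and let $\cH$ consist of the networks with $f(0)=0$ and $\prod_j\norm{W_j}_p\le M$. Then
\[
\frac{BM}{8\,m^{1/\max\{2,p\}}}\le\cR_m(\cH)\le\frac{C_p\,BM\log^C(em)}{m^{1/\max\{2,p\}}}.
\]
\end{corollary}

\begin{remark}
For width $h$ and $p>2$, \citet{grs} prove a lower bound of order $h^{1/2-1/p}/\sqrt m$, and infer that size independence fails. Their proof requires $h\le m$. It therefore rules out the rate $m^{-1/2}$, but is consistent with Corollary~\ref{cor:schatten}.
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}

We first show that the exponent $\alpha(r)$ cannot be improved.

\begin{theorem}\label{thm:lower}
For every $r>1$, we have $D_r(R)\ge R^{\alpha(r)-o(1)}$ as $R\to\infty$. Consequently,
\[
\lim_{R\to\infty}\frac{\log D_r(R)}{\log R}=\alpha(r)\qquad\text{for every }r\ge4.
\]
Moreover, for every integer $1\le k<r$, the ReLU networks in $\cF_r$ realize all labelings of some set of at least $(B/3\gamma)^k$ points with layer margin $\gamma$.
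\end{theorem}

The integer part is easy to attain. When $r>k$, the network can magnify $\R^k$ until the norm constraint no longer matters. The fractional part requires nonlinearity. We expand $k$ coordinates while an additional one contracts. Just before the low-order digits of that coordinate fall below the margin, we move them into the gaps which have opened in the other $k$ coordinates.

For spectrally normalized networks we use two constructions. The first is a variant of the width-dependent lower bounds of \citet{grs} and \citet{vss}. The second exploits depth.

\begin{theorem}\label{thm:relu}
Let $B=1$, and consider ReLU networks whose activations vanish at $0$ and whose last matrix is a unit vector.
\begin{itemize}
\item[(a)] Let $t>0$ and let $n$ be a power of two. Networks of depth $2$, in which $W_1$ is $n\times n$ and $\norm{W_1}\le t$, can $(t/4)$-shatter $n$ points.
\item[(b)] Let $k\ge2$ and $\ep\le1/30$. Networks in which all other matrices are $k\times k$ and orthogonal can $\ep$-shatter at least $(43\ep)^{-(k-1)}$ points.
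\end{itemize}
\end{theorem}

By part (b), the rate $\tO(m^{-1/2})$ is impossible at unbounded depth already for width $4$. Thus the gap condition in Theorem~\ref{thm:gap} cannot be dropped.

These results let us treat an arbitrary constraint on singular values. Let $\cW$ be a set of matrices of spectral norm at most $1$, which contains the $1\times1$ identity. Assume that $W'\in\cW$ whenever $s_i(W')\le s_i(W)$ for all $i$ and some $W\in\cW$. Let $\cH_\cW$ consist of the networks on the unit ball with $f(0)=0$ and all matrices in $\cW$, and put $s_i^*=\sup_{W\in\cW}s_i(W)$.

\begin{corollary}\label{cor:char}
The dimension $\fat_\ep(\cH_\cW)$ is finite for all $\ep>0$ if and only if $s_i^*\to0$. In that case, let $k=|\{i:s_i^*=1\}|$ and $p=\inf\{q>0:\sum_i(s_i^*)^q<\infty\}\in[0,\infty]$. Then
\[
\max\{2,p,k-1\}\le\limsup_{\ep\to0}\frac{\log\fat_\ep(\cH_\cW)}{\log(1/\ep)}\le\max\{2,p,k\}.
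\]
The same statements hold if the class is restricted to ReLU networks.
\end{corollary}

\section{Additional Remarks}\label{sec:remarks}

\subsection{Which Assumptions Are Used}

The proof of Theorem~\ref{thm:main}(a) uses the norms of only the first $C_r\log(eB/\gamma)$ layers, and the margin at only one of them. The remaining layers may compute any continuous function. By Theorem~\ref{thm:lower}, constraining them as well does not improve the exponent.

On the other hand, a margin at the output alone is not enough when $r>1$. Any finite set can be projected injectively onto a line and then magnified by $\sqrt r$ per layer. The first step in the proof of Theorem~\ref{thm:lower} then realizes every labeling with an arbitrarily large output margin.

\subsection{Remaining Gaps}

For $1<r<4$, we know only that the exponent of $D_r$ lies between $\max\{2,\alpha(r)\}$ and $4$. The construction attaining $\alpha(r)$ uses piecewise linear activations which depend on the neuron and on $B/\gamma$. For the ReLU and $r\ge4$, our bounds on the exponent are $\lceil r\rceil-1$ and $\alpha(r)$. These differ by at most $1$, and meet as $r$ decreases to an integer. Finally, we do not know whether $k-1$ or $k$ is the right term in Corollary~\ref{cor:char}.

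\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:alpha}}

Write $\alpha=k+\theta$, so that $4\le k\le r<k+1$, and let $\beta=\alpha/2-1\ge1$. Put $s_i=s_i(W)$ and $S_n=\sum_{i\le n}\log s_i$. Since $\log V(W,e^{-\tau})=\max_{n\ge0}(S_n+n\tau)$, the choice $t=e^{-\tau}$ satisfies both inequalities if
\begin{equation}\label{eq:need}
S_1\le\beta\tau\qquad\text{and}\qquad S_n+(n-\alpha)\tau\le0\quad\text{for all }n\ge1.
\end{equation}

The AM--GM inequality gives $S_n\le\frac n2\log(r/n)$. We also need a weighted version. Let
\[
R(n,c)=(n-1+c)\,c^{-c/(n-1+c)}.
\]
Apply AM--GM to $s_i^2/c$ with weight $c>0$, and to the other $s_l^2$, $l\le n$, with weight $1$. This shows that for each $i\le n$,
\begin{equation}\label{eq:amgm}
r\le R(n,c)\quad\Longrightarrow\quad c\log s_i+\sum_{l\le n,\,l\ne i}\log s_l\le0.
\end{equation}
We have $\partial_c\log R(n,c)=-(n-1)\log c/(n-1+c)^2$. Hence, for $n\ge2$, $R(n,\cdot)$ decreases on $[1,\infty)$, and $R(n,1+u)\ge R(n,1-u)$ for $u\in[0,1]$. Note also that $r=R(k+1,\theta)$.

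Now define
\[
\tau_0=\inf_{n\ge k+1}\frac{n\log(n/r)}{2(n-\alpha)}>0,\qquad
\tau=\max\left\{\tau_0,\ \max_{1\le l<\alpha}\frac{S_l}{\alpha-l},\ \frac{S_1}{\beta}\right\}.
\]
Then $\tau_0\le\tau\le C_r$, which gives $t_-$ and $t_+$. The first condition in Eq.~(\ref{eq:need}), and those with $n<\alpha$, hold by definition. If $n=\alpha$, then $r=n$ and $S_n\le0$. So fix $n\ge k+1$ with $S_n>-\infty$. We verify that $S_n+(n-\alpha)\tau'\le0$ for each candidate $\tau'$ in the maximum.

\begin{itemize}
\item For $\tau'=\tau_0$, this follows from $S_n\le\frac n2\log(r/n)$.

\item Let $\tau'=S_l/(\alpha-l)$. The piecewise linear interpolation of $i\mapsto S_i$ is concave. Its value at $\alpha$ is $S_k+\theta\log s_{k+1}$, which is nonpositive by Eq.~(\ref{eq:amgm}), or by the unweighted inequality if $\theta=0$. Hence $(\alpha-l)S_n+(n-\alpha)S_l\le0$, as required.

\item Let $\tau'=S_1/\beta$. By Eq.~(\ref{eq:amgm}) with $i=1$, it suffices to show that $R(n,1+(n-\alpha)/\beta)\ge r$. For $n=k+1$, the left side is at least $R(k+1,2-\theta)\ge R(k+1,\theta)=r$.

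For $n\ge k+2$, let $v=(n-2)/(k-2)$ and $c=2v-1$. Then $c\ge1+(n-\alpha)/\beta$ and $n-1+c=kv$. We claim that $c\log c\le\frac83v\log v$ for $c\ge1$. Indeed, both sides vanish at $c=1$. The derivative in $c$ of the right side minus the left is $\frac13+\frac43\log v-\log c$, which is minimized at $c=3$ and is positive there. Therefore
\[
\log\frac{R(n,c)}{k}=\log v-\frac{c\log c}{kv}\ge\left(1-\frac8{3k}\right)\log\frac k{k-2}\ge\log\left(1+\frac1k\right).
\]
The last step is checked directly for $k=4,5$. For $k\ge6$, the two factors are at least $1/2$ and $2/k$. Thus $R(n,c)\ge k+1>r$.\qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:general}}

Fix the sample. By translating the $z_j$ and the argument of $g$, we may assume that all activations vanish at $0$. Then $\norm{z_j(x)}\le1$ on $\cX$. A \emph{feature map} is a vector-valued function $\Psi$ on the sample with $\norm{\Psi}_m\le1$. We will approximate each $z_j$ by $U\Psi$, where $\Psi$ belongs to a small set of feature maps and $U$ is a matrix of controlled Frobenius norm. We first treat a single neuron, then a layer, and then $J$ layers.

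\begin{lemma}\label{lem:neuron}
For a feature map $\Psi$, let $\cG$ be the class of functions $\varphi(\langle a,\Psi\rangle)$, where $\norm a\le1$ and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$. For $\eta\in(0,1]$, it has an $\eta$-cover of log-cardinality at most $C\log(em)/\eta^2$.
\end{lemma}
\begin{proof}
By (F3), the functions $\langle a,\Psi\rangle$ have an $(\eta/2)$-cover by functions of the same form, of log-cardinality at most $C/\eta^2$. They have norm at most $1$ and values in $[-\sqrt m,\sqrt m]$.

Place knots at $\pm u_l$, where $u_l=(1+\eta/8)^l-1$. At most $C\log(em)/\eta$ knots are needed to span this interval. Starting from $\hat\varphi(0)=0$ and moving outwards, construct a piecewise linear $\hat\varphi$ with slope $\pm1$ between consecutive knots. The spacings increase, so each sign can be chosen to make $|\hat\varphi-\varphi|\le u_{l+1}-u_l$ at $\pm u_{l+1}$. It follows that $|\hat\varphi(u)-\varphi(u)|\le\eta(1+|u|)/4$ throughout the interval. Replacing $\varphi$ by $\hat\varphi$ therefore costs at most $\eta/2$ in $\norm\cdot_m$, and $\hat\varphi$ is specified by one bit per knot.
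\end{proof}

\begin{lemma}\label{lem:layer}
For each feature map $\Psi$ and $K\ge1$, there is a set $\cS(\Psi,K)$ of feature maps, with $\log|\cS(\Psi,K)|\le CK\log^3(emK)$, which has the following property. Let $A,U$ be matrices and let $h=\sigma(U\Psi)$, where $\sigma$ is an element-wise $1$-Lipschitz activation vanishing at $0$. Then there are $\Psi'\in\cS(\Psi,K)$ and a matrix $U'$ such that
\[
\norm{Ah-U'\Psi'}_m\le\frac{\norm A_F\norm U_F}{\sqrt K},\qquad\norm{U'}_F\le C\norm A_F\norm h_m.
\]
\end{lemma}
\begin{proof}
We include the zero map in $\cS(\Psi,K)$, which handles the case $Ah=0$. By rescaling, assume that $\norm A_F=\norm U_F=1$. Let $a_i$ be the $i$-th column of $A$, and let $w_i$ be the norm of the $i$-th row of $U$. Then $\sum_iw_i\norm{a_i}\le1$. Discard indices with $a_i=0$ or $h_i=0$, and write $h_i=w_ig_i$ with $g_i\in\cG$.

For each $l\ge0$, fix a $2^{-l}$-cover $\cG_l$ from Lemma~\ref{lem:neuron}, and add $0$ to it. Define $l_i\ge0$ by $2^{-l_i-1}<\norm{g_i}_m\le2^{-l_i}$. Let $g_{i,l}=0$ for $l\le l_i$, and otherwise let $g_{i,l}$ be an element of $\cG_l$ nearest to $g_i$. In both cases $\norm{g_i-g_{i,l}}_m\le2^{-l}$. Hence $\psi_{i,l}=2^l(g_{i,l}-g_{i,l-1})/3$ has norm at most $1$. With $\ell=\lceil\log_2(2\sqrt K)\rceil$, the sum
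\begin{equation}\label{eq:chain}
\sum_i\sum_{l_i<l\le\ell}3\cdot2^{-l}w_ia_i\psi_{i,l}
\end{equation}
is within $2^{-\ell}\le1/(2\sqrt K)$ of $Ah$.

Let $Q=180\ell K$. Keep each term independently with probability $\pi_{i,l}=\min\{1,Qw_i\norm{a_i}4^{-l}\}$, and divide the kept terms by $\pi_{i,l}$. A kept term equals $v_{i,l}b_{i,l}\psi_{i,l}$, where
\[
v_{i,l}=\frac{3\cdot2^{-(l-l_i)/2}}{\sqrt{\pi_{i,l}}}\,a_i,\qquad b_{i,l}=\frac{2^{-(l+l_i)/2}}{\sqrt{\pi_{i,l}}}\,w_i.
\]
Only terms with $\pi_{i,l}<1$ contribute variance. So the expected squared distance between the random sum and Eq.~(\ref{eq:chain}) is at most $\sum_{i,l}9w_i\norm{a_i}/Q\le1/(20K)$. Moreover,
\[
\E\sum_{\rm kept}4^l\le Q\ell,\qquad\E\sum_{\rm kept}\norm{v_{i,l}}^2\le9,\qquad\E\sum_{\rm kept}b_{i,l}^2\le\sum_iw_i^24^{-l_i}\le4\norm h_m^2.
\]
By Markov's inequality, there is an outcome in which all four quantities are at most five times these bounds. Its sum is within $1/\sqrt K$ of $Ah$.

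Suppose that $n$ terms are kept. If $n=0$, use the zero map. Otherwise, obtain $\hat b_{i,l}^2$ by rounding $b_{i,l}^2/(40\norm h_m^2)$ up to a multiple of $1/(2n)$. Then $\sum\hat b_{i,l}^2\le1$, so $\Psi'=(\hat b_{i,l}\psi_{i,l})$ is a feature map. Let $U'$ have columns $(b_{i,l}/\hat b_{i,l})v_{i,l}$. Then $U'\Psi'$ is the sampled sum, and $\norm{U'}_F^2\le1800\norm h_m^2$.

It remains to count the possibilities for $\Psi'$. It is determined by the number $n\le5Q\ell$, a list of $n$ levels with $\sum4^l\le5Q\ell$, an element of $\cG_l\times\cG_{l-1}$ for each listed level, and the positive integers $2n\hat b_{i,l}^2$. These integers sum to at most $2n$, so there are at most $4^n$ choices for them. The indices $i$ are not needed. The logarithm of the number of possibilities is at most $CQ\ell\log(em\ell)\le CK\log^3(emK)$.
\end{proof}

\begin{lemma}\label{lem:deep}
There is a set $\cD$ of feature maps, with $\log|\cD|\le\Lambda^{Cp}\rho\ep^{-p}$, such that every $z_J$ in Theorem~\ref{thm:general} admits $\Psi\in\cD$ and a matrix $U$ with
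\[
\norm{z_J-U\Psi}_m\le\ep,\qquad\norm U_F^2\le\Lambda^{Cp}\rho\,\ep^{2-p}.
\]
\end{lemma}
\begin{proof}
Note that $\Lambda\ge2$. Let $\eta=1/(4\Lambda^2)$ and $Q=C_0\Lambda\eta^{6-3p}$, for a sufficiently large universal constant $C_0$. Let $\ep_j=\ep(1-\frac1{2J})^{J-j}\ge\ep/2$. By induction on $j$, we construct sets $\cD_j(\delta)$ for all $\delta\in[\ep_j,1]$, such that each network admits $\Psi\in\cD_j(\delta)$ and $U$ with
\begin{equation}\label{eq:ind}
\norm{z_j-U\Psi}_m\le\delta,\qquad\norm U_F^2\le Qr_j\delta^{2-p}.
\end{equation}
For $j=1$, use only $\Psi(x)=x$, and obtain $U$ from $W_1$ by deleting the singular values below $\delta$.

Let $j>1$, and let $n$ be the least integer with $\eta^{2n}\le\eta\delta$. Then $1\le n\le\Lambda$ and $\eta^{2n}>\eta^3\delta$. Split the singular value decomposition as $W_j=A_0+\cdots+A_{n-1}+A_*$, where $A_b$ contains the singular values in $(\eta^{2b+2},\eta^{2b}]$ and $\norm{A_*}\le\eta\delta$. Since $p\ge2$,
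\[
\norm{A_b}_F^2\le r_j\eta^{(2b+2)(2-p)},\qquad\sum_{b<n}\norm{A_b}_F^2\le r_j(\eta^3\delta)^{2-p}.
\]

Set $\delta_0=(1-\frac1{2J})\delta$, and $\delta_b=\eta^{1-2b}\delta$ for $1\le b<n$. These numbers lie in $[\ep_{j-1},1]$. Let $U_b\Psi_b$ approximate $z_{j-1}$ to accuracy $\delta_b$ as in Eq.~(\ref{eq:ind}), and put $h_b=\sigma_{j-1}(U_b\Psi_b)$. Then $\norm{h_b}_m\le2$ and
\[
\Big\|z_j-\sum_{b<n}A_bh_b\Big\|_m\le\sum_{b<n}\eta^{2b}\delta_b+\eta\delta=\delta_0+n\eta\delta.
\]
Since $\eta^{2b+2}\delta_b\ge\eta^3\delta$, we have $\norm{A_b}_F^2\norm{U_b}_F^2\le Q\rho(\eta^3\delta)^{2-p}$. Apply Lemma~\ref{lem:layer} with $K=Q\rho\eta^{4-3p}\delta^{-p}$. It approximates each $A_bh_b$ to within $\eta\delta$ by some $U_b'\Psi_b'$, where $\Psi_b'\in\cS(\Psi_b,K)$.

Let $\Psi$ be the concatenation of the maps $\Psi_b'/\sqrt n$, and let $U=\sqrt n\,[U_0',\ldots,U_{n-1}']$. Then
\[
\norm{z_j-U\Psi}_m\le\delta_0+2n\eta\delta\le\delta,\qquad\norm U_F^2\le Cn\sum_{b<n}\norm{A_b}_F^2\le Qr_j\delta^{2-p},
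\]
which is Eq.~(\ref{eq:ind}).

Define $\cD_j(\delta)$ as the set of all such concatenations, over $\Psi_b\in\cD_{j-1}(\delta_b)$ and $\Psi_b'\in\cS(\Psi_b,K)$. This set does not depend on the network. Let $H_j=\sup_\delta\delta^p\log|\cD_j(\delta)|$. Then $H_1=0$ and
\[
H_j\le\left[\Big(1-\frac1{2J}\Big)^{-p}+\sum_{b\ge1}\eta^{(2b-1)p}\right]H_{j-1}+\Lambda^{Cp}\rho\le\Big(1+\frac1J\Big)^{p+1}H_{j-1}+\Lambda^{Cp}\rho.
\]
Hence $H_J\le Je^{p+1}\Lambda^{Cp}\rho$. Since $r_J\le\rho$, we can take $\cD=\cD_J(\ep)$.
\end{proof}

We now prove the theorem. Fix $g\circ z\in\cH$, where $z=z_J$, and take $\Psi,U$ from Lemma~\ref{lem:deep}. Among the points $z(x_i)$, choose at most $N$ centers $c_l$ such that every $z(x_i)$ is within $2\ep$ of a center.

Let $P$ be a random matrix with $n=\lceil C\log(em)\rceil$ rows and independent centered Gaussian entries of variance $4/n$. By the Johnson--Lindenstrauss argument (a $\chi^2$ tail bound and a union bound), with probability greater than $1/2$ we have $\norm u\le\norm{Pu}\le3\norm u$ for all $u$ of the form $z(x_i)$, $z(x_i)-z(x_{i'})$ or $z(x_i)-U\Psi(x_i)$. By Markov's inequality, $\norm{PU}_F^2\le8\norm U_F^2$ with probability at least $1/2$. Fix a matrix $P$ with both properties.

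The linear map $A\mapsto A\Psi$, from matrices with $n$ rows to functions with the norm $\norm\cdot_m$, has Frobenius norm at most $\sqrt n$. By (F3), $PU\Psi$ is therefore within $\ep$ of a function $\hat z$ from a set which depends only on $\Psi$, and has log-cardinality at most $\Lambda^{Cp}\rho\ep^{-p}$. The error $e(x)=\norm{\hat z(x)-Pz(x)}$ satisfies $\norm e_m\le4\ep$.

Round each $Pc_l$ to a point $\hat c_l$ in a fixed $\ep$-net of the ball of radius $3$ in $\R^n$, of size at most $(7/\ep)^n$. Round $g(c_l)$ to a multiple $\hat g_l$ of $\ep$. Let $l(x)$ be the first index minimizing $\norm{\hat z(x)-\hat c_l}$, and approximate $g(z(x))$ by $\hat g_{l(x)}$.

For a sample point $x$, comparison with a center within $2\ep$ of $z(x)$ shows that $\norm{\hat z(x)-\hat c_{l(x)}}\le e(x)+7\ep$. Consequently,
\[
\norm{z(x)-c_{l(x)}}\le\norm{Pz(x)-Pc_{l(x)}}\le2e(x)+8\ep.
\]
The approximation error is thus at most $2e(x)+9\ep$, which has norm at most $17\ep$. The approximating function is determined by $\hat z$ and the pairs $(\hat c_l,\hat g_l)$. The logarithm of the number of choices is at most $\Lambda^{Cp}\rho\ep^{-p}+CNn\log(7/\ep)$, as required.\qed

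\subsection{Proof of Theorem~\ref{thm:main}}

Assume that $B=1$, and fix $\ep\in(0,1]$. Let $u=c_r\ep/\sqrt{\log(e/\ep)}$ and $N=6(t_-u)^{-\alpha}$, where $c_r$ is small enough that $u\sqrt{2\log N}\le\ep/17$.

Given a network in $\cF_r$, padded with identity layers, choose $t_j$ for $W_j$ by Lemma~\ref{lem:alpha}. Let $J$ be the first index at which $T=\prod_{j\le J}t_j\le u$. Then $T\ge t_-u$ and $J\le C_r\log(e/\ep)$. Let $\cH_\ep$ consist of all functions $g\circ z_J$ obtained in this way, where $g$ is $1$-Lipschitz with values in $[-1,1]$. We claim that
\begin{equation}\label{eq:entropy}
\log\cN_m(\cH_\ep,\ep)\le C_r\,\ep^{-\alpha}\log^{C_r}(em/\ep).
\end{equation}

Since $\prod_{j\le J}V(W_j,t_j)\le T^{-\alpha}$, Theorem~\ref{thm:dim} covers $z_J(\cX)$ by at most $N$ balls of radius $\ep/17$. The numbers $a_j=t_j^{1-\alpha/2}$ satisfy $a_j\ge\max\{1,\norm{W_j}\}$, and their product over $j\le J$ is at most $\kappa=(t_-u)^{1-\alpha/2}$. Increase $a_J$ until the product equals $\kappa$, and rescale the layers by the $a_j$. Then $z_J/\kappa$ is computed by matrices of spectral norm at most $1$ and squared Frobenius norm at most $r$.

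Apply Theorem~\ref{thm:general} to $z_J/\kappa$ and $z\mapsto g(\kappa z)/\kappa$, with $p=2$, $\rho=r^2$ and accuracy $\ep/(17\kappa)$. For each value of $J$, we get an $\ep$-cover of log-cardinality at most $\Lambda^C(N+r^2(17\kappa/\ep)^2)$. Both $N$ and $(\kappa/\ep)^2$ are at most $C_ru^{-\alpha}$. A union over $J$ gives Eq.~(\ref{eq:entropy}).

For part (a), take $\ep=\gamma/128$. By (F1) and Eq.~(\ref{eq:entropy}), if $\cH_\ep$ can $(\gamma/32)$-shatter $m$ points, then $m\le C_r\gamma^{-\alpha}\log^{C_r}(em/\gamma)$. Hence $\fat_{\gamma/32}(\cH_\ep)\le D$. Associate with each network the function $\bar f=g\circ z_J\in\cH_\ep$, where
\[
g(z)=\tfrac12\min\{\gamma,\dist(z,\{G_J\le0\})\}-\tfrac12\min\{\gamma,\dist(z,\{G_J\ge0\})\}.
\]
Since $G_J$ is continuous, $\bar f$ and $f$ have the same sign everywhere. Moreover, $\marg_f(x,y)\ge\gamma$ implies that $y\bar f(x)=\gamma/2$. Thus $D_r(1/\gamma)\le D$, and the generalization bound follows from (F4) with margin $\gamma/2$.

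For part (b), every $f\in\cH$ satisfies $|f(x)|\le L\norm{W_1x}\le L\sqrt r$. Clipping $G_J/(L\sqrt r)$ to $[-1,1]$ shows that $f/(L\sqrt r)\in\cH_\ep$ for every $\ep$. The result follows from Eq.~(\ref{eq:entropy}) and (F2).\qed

\subsection{Proofs of Theorem~\ref{thm:gap} and Corollary~\ref{cor:schatten}}

For the theorem, rescale so that $B=M=M_j=1$. Then $|f|\le1$ and all tails are $1$-Lipschitz, so we may clip them to $[-1,1]$. With $t=1-\lambda\ge1/2$, we have $V(W_j,t)\le t^{-k}$.

Let $u=c_k\ep/\sqrt{\log(e/\ep)}$, and let $J\le1+\log(1/u)/\lambda$ be the first index with $t^J\le u$. For small enough $c_k$, Theorem~\ref{thm:dim} covers $z_J(\cX)$ by $6(2/u)^k$ balls of radius $\ep/17$. Theorem~\ref{thm:general} with $\rho=r^2$ gives
\[
\log\cN_m(\cH,\ep)\le C_q\,r^2\ep^{-q}\big(\log(emr/\ep)/\lambda\big)^{Cq}.
\]
The two claims follow from (F2) and (F1).

For the upper bound in the corollary, assume that $B=M=1$. We may also assume that $p\ge2$, since Schatten norms decrease with $p$. Let $\kappa_f=\prod_j\norm{W_j}$, so that $|f|\le\kappa_f\le1$. Networks with $\kappa_f\le\ep$ are covered by the zero function. Divide the others into at most $C\log(e/\ep)$ groups, according to the power of two $\kappa\in(\ep,1]$ for which $\kappa/2<\kappa_f\le\kappa$.

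Within a group, rescale every matrix to spectral norm $1$. The numbers $r_j=\norm{W_j}_p^p\ge1$ then have product at most $\rho=(2/\kappa)^p$. Since $r_j\ge1+s_2(W_j)^p$, at most $C_p\log(e/\ep)$ layers have $s_2(W_j)>1/2$. Take $t_j=1$ in these layers and $t_j=1/2$ in the others. In both cases $V(W_j,t_j)\le1/t_j$.

We now repeat the preceding argument for $f/\kappa$, with $k=1$ and accuracy $\ep/\kappa$, taking a union over the possible values $J\le C_p\log(e/\ep)$. As $\rho(\kappa/\ep)^p=(2/\ep)^p$, we obtain $\log\cN_m(\cH,\ep)\le C_p\ep^{-p}\log^{Cp}(em/\ep)$, and (F2) applies.

For the lower bound, linear predictors $m^{-1/2}$-shatter $m$ orthonormal points. For $p>2$, use Theorem~\ref{thm:relu}(a) with $m\le n<2m$ and $t=n^{-1/p}$. In both cases, (F1) completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Rescale so that $\gamma=1$. Call a finite set \emph{free} if every labeling of it is realized by a network in $\cF_r$ whose output keeps the correct strict sign when the input, or any single $z_j$, is perturbed by a vector of norm less than $1$. It suffices to find large free subsets of $\cX$.

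\textbf{Step 1: Separated subsets of $\R^k$ are free when $k<r$.} Consider a labeled finite set with pairwise distances at least $3$. By universal approximation \citep{leshno}, there is a function $F(x)=v^\top\max\{0,Ux+b\}$ such that $yF\ge1$ on the closed unit ball around each point with label $y$. Choose $c>0$ with $c\norm U_F\le1$ and $c\norm v\le1$. Then choose $J\ge1$ such that $A=(r/k)^{J/2}\ge c^{-2}$.

Let the first $J$ matrices be $\sqrt{r/k}\,I_k$. Their activations are $\max\{0,t+b'\}-b'$, with $b'$ so large that they act as the identity on all values that can arise. Follow these layers by $z\mapsto cv^\top\max\{0,cUz+cAb\}$. The output is $c^2AF(x)$.

A perturbation of the input or of one of the first $J$ layers amounts to moving $x$ by less than $1$. A perturbation of one of the last two layers changes the output by less than $1$. Hence the set is free, using only ReLU networks. By a volume argument, a maximal $3$-separated subset of the ball of radius $B$ has at least $(B/3)^k$ points. This proves the last claim of the theorem.

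\textbf{Step 2: Moving digits.} Suppose that $\alpha(r)=k+\theta$ with $\theta\in(0,1)$. Let $a=\theta^{-\theta/(2\alpha)}>1$ and $b=a\sqrt\theta<1$. By Eq.~(\ref{eq:alpha}),
\[
ka^2+b^2=r,\qquad a^kb^\theta=1.
\]
For $h\ge1$, define $J=\lfloor\log h/\log(1/b)\rfloor$, $n=\lfloor a^J\rfloor$ and $h^+=n^k$. Then $hb^J\ge1$ and
\begin{equation}\label{eq:hplus}
2^{-k}(bh)^\theta\le h^+\le h^\theta.
\end{equation}
Let $c=(2k+1)^{-1/2}$ and $\Delta\ge4/c$. For a finite set $Y\subset\Z$, let
\[
Y'=\{2h^+q+\ell:\ q\in Y,\ \ell\in\{0,\ldots,h^+-1\}\}.
\]
We claim the following.
\begin{quote}
If $\frac{c^2\Delta}2(E\times h^+Y)$ is free for every finite $E\subset\Z^k$, then $\Delta(E\times hY')$ is free for every finite $E\subset\Z^k$.
\end{quote}

Consider an input $\Delta(u,hv)$, with $u\in E$ and $v=2h^+q+\ell\in Y'$. Apply $J$ layers with the matrix $\mathrm{diag}(aI_k,b)$ and identity activations. Next, apply the matrix which keeps the first $k$ coordinates, makes $k+1$ copies of the last one, and multiplies everything by $c$. Its Frobenius norm is $1$. At this layer, the first $k$ coordinates equal $c\Delta a^Ju_i$, and the others equal $c\Delta hb^Jv$.

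An allowed perturbation at or before this layer moves each of the first $k$ coordinates by less than $a^J$, and each of the others by less than $1$. In both cases this is less than a quarter of the corresponding grid step, $c\Delta a^J$ or $c\Delta hb^J$.

Let $\pi:\{0,\ldots,h^+-1\}\to\{0,\ldots,n-1\}^k$ be a bijection which sends consecutive integers to neighboring grid points. We want the $2k+1$ activations to output
\[
\frac{c\Delta}2\big(nu_1,\ldots,nu_k,\ \pi_1(\ell),\ldots,\pi_k(\ell),\ h^+q\big).
\]
Each output is a $\frac12$-Lipschitz function of the corresponding unperturbed coordinate. For the first $k$, this follows from $n\le a^J$. For the others, it follows from $hb^J\ge1$, from $|\pi_i(\ell)-\pi_i(\ell')|\le\min\{|\ell-\ell'|,n\}$, and from $|v-v'|\ge h^+|q-q'|\ge n$ when $q\ne q'$. Make each function constant within a quarter of a grid step of every unperturbed value. It is then $1$-Lipschitz, and we extend it to $\R$ by linear interpolation. These activations erase all earlier perturbations.

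Finally, apply the matrix $(w,w',w'')\mapsto c(w+w',w'')$, where $w,w'\in\R^k$ and $w''\in\R$. It also has Frobenius norm $1$. The result is
\[
\frac{c^2\Delta}2\big(nu+\pi(\ell),\ h^+q\big).
\]
This point determines $(u,v)$, and lies in a set which is free by assumption. Feed it, through an identity activation, to a network realizing the desired labels on that set. A perturbation of the last layer we constructed is an input perturbation for that network. The claim follows.

\textbf{Step 3: Iteration.} Fix a number of rounds $I$. Given $h_0\ge1$, let $h_{i+1}=h_i^+$. Starting from $Y_I=\{0\}$ and $\Delta_I=4/c$, define
\[
Y_i=\{2h_{i+1}q+\ell:\ q\in Y_{i+1},\ 0\le\ell<h_{i+1}\},\qquad\Delta_i=2\Delta_{i+1}/c^2.
\]
The sets $\Delta_I(E\times\{0\})$ are free by Step 1, since we can ignore the last coordinate. Applying Step 2 repeatedly, $\Delta_0(E\times h_0Y_0)$ is free for every finite $E$.

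In what follows, implicit constants depend on $r$ and $I$. Let $s=\theta+\cdots+\theta^I$. By Eq.~(\ref{eq:hplus}), $|Y_0|=h_1\cdots h_I=\Theta(h_0^s)$. Also, $Y_0\subset[0,2^I|Y_0|]$. For large $B$, our set therefore lies in $\cX$ for some $h_0=\Theta(B^{1/(1+s)})$ and some cube $E$ of side $\Theta(B)$. Its size is $\Theta(B^{k+s/(1+s)})$.

As $I\to\infty$, we have $s\to\theta/(1-\theta)$ and $s/(1+s)\to\theta$. This proves the lower bound for non-integer $r$. For integer $r$, it follows from the monotonicity of $D_r$ in $r$ and the continuity of $\alpha$. Together with Theorem~\ref{thm:main}(a), we obtain the stated limit.\qed

\subsection{Proof of Theorem~\ref{thm:relu}}

For part (a), let $H$ be the $n\times n$ Sylvester--Hadamard matrix. At least half of the entries in each of its columns equal $1$. Given labels $y_i$, take $W_1=tn^{-1/2}H\,\mathrm{diag}((1+y_i)/2)$ and $W_2=n^{-1/2}(1,\ldots,1)$, with no biases. On the $i$-th standard basis vector, the output is at least $t/2$ if $y_i=1$, and is $0$ otherwise.

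For part (b), let $\omega=30\ep\le1$. Take a maximal $\omega$-separated subset of the ball of radius $1/\sqrt2$ in $\R^{k-1}$, and lift it to the unit sphere of $\R^k$ by adding a last coordinate. This gives at least $(43\ep)^{-(k-1)}$ points $x_i$, which are $\omega$-separated. Each has a unit tangent vector $v_i$ whose first coordinate is at least $1/\sqrt2$. Given labels $y_i$, define
\[
u_i=\cos(\omega/10)\,x_i-y_i\sin(\omega/10)\,v_i,\qquad x_i(t)=x_i-tu_i\quad(0\le t\le1/2).
\]
Since $\sin(\omega/10)/(2\sqrt2)\ge\ep$, the first coordinate of $x_i(1/2)$ differs from a label-independent threshold by at least $\ep$, in the direction $y_i$. It thus suffices to move every $x_i$ to $x_i(1/2)$.

Let $i\ne j$ and $\Delta=\norm{x_i-x_j}\ge\omega$. We have $\norm{u_i-x_i}\le\Delta/10$ and $\norm{u_i-u_j}\le1.2\Delta$, so
\[
\langle u_i,x_i(t)-x_j(t)\rangle=\frac{\Delta^2}2+\langle u_i-x_i,x_i-x_j\rangle-\frac t2\norm{u_i-u_j}^2\ge(0.5-0.1-0.36)\Delta^2\ge\frac{\omega^2}{25}.
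\]
Divide $[0,1/2]$ into equal steps of length $\xi\le\omega^2/25$. To advance from $t$ to $t+\xi$, project onto the half-space $\{z:\langle u_i,z\rangle\le\langle u_i,x_i(t+\xi)\rangle\}$, for each $i$ in turn. This moves $x_i(t)$ to $x_i(t+\xi)$. By the inequality above, it fixes both $x_j(t)$ and $x_j(t+\xi)$ for all $j\ne i$. It also fixes the origin, so all points remain in the unit ball.

On that ball, the projection onto $\{z:\langle u,z\rangle\le b\}$, where $b>0$, equals $Q^\top\sigma(Qz)$. Here $Q$ is orthogonal with first row $-u$, and $\sigma$ applies $\max\{\cdot,-b\}$ to the first coordinate and $\max\{\cdot,-1\}$ to the others. Composing the projections, merging adjacent orthogonal matrices and reading off the first coordinate gives the required network.\qed

\subsection{Proof of Corollary~\ref{cor:char}}

If $t<s_n^*$, then $\cW$ contains all matrices of rank at most $n$ and spectral norm at most $t$. By Theorem~\ref{thm:relu}(a),
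\begin{equation}\label{eq:fatn}
\fat_{s_n^*/8}(\cH_\cW)\ge n
\end{equation}
for every power of two $n$ with $s_n^*>0$. Hence $s_i^*\to0$ is necessary for finiteness.

Conversely, choose $n\ge1$ with $s_{n+1}^*\le\ep/8$. The tail $G_1$ is $1$-Lipschitz, and clipping it to $[-1,1]$ does not affect $f$. Truncating $W_1$ to rank $n$ then changes $f$ by at most $\ep/8$. Theorem~\ref{thm:general}, with $J=1$, $p=2$, $\rho=n$ and $N=(C/\ep)^n$, shows that $\log\cN_m(\cH_\cW,\ep/4)$ grows at most polylogarithmically in $m$. By (F1), $\fat_\ep(\cH_\cW)$ is finite.

For the upper bound on the exponent, we may assume that $p<\infty$. Apply Theorem~\ref{thm:gap} with any Schatten index $p'>\max\{2,p\}$, with $r=\sum_i(s_i^*)^{p'}$ and $\lambda=\min\{1/2,1-s_{k+1}^*\}$.

The lower bound $2$ comes from linear predictors. If the exponent is smaller than some $q$, then Eq.~(\ref{eq:fatn}) gives $s_n^*=\mathcal{O}(n^{-1/q})$, so $p\le q$. Finally, $\cW$ contains $tQ$ for every orthogonal $k\times k$ matrix $Q$ and every $t\in(0,1)$. Multiply the orthogonal matrices in Theorem~\ref{thm:relu}(b) by $t$. For $t$ close enough to $1$, the same points are $(\ep/2)$-shattered, which gives the lower bound $k-1$. All of these constructions are ReLU networks.\qed

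\end{document}
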